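# PGD Adversarial Training Can Provably Reach the Optimal Radius: Feature Learning Process of Deep Input-Convex Networks Under Structured Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training is usually run on deep networks with a multi-step attack. Li and Li (2025) analyze it for a two-layer network, a one-step attack and a small radius, on patch data with sparse robust features of strength $\alpha$ and dense non-robust features of strength $\beta$. We first show that their robustness theorem cannot hold as stated: in their parameter regime, every choice of weights has robust accuracy $o(1)$. We then modify the output head, using soft-max pooling and one untrained background logit, and prove a stronger guarantee. For input-convex convolutional networks of any fixed depth, adversarial training with projected gradient descent (PGD) reaches vanishing robust test error in polynomial time at every $\ell_\infty$ radius $\epsilon\in(\beta,\alpha/2)$. The limit $\alpha/2$ is optimal over all classifiers, and one training example per class suffices. With a constant background logit, there is a sharp width threshold at twice the patch dimension. An inverse-polynomial quadratic term in that logit lowers the required width to polylogarithmic. Standard training of the same two-layer network learns the non-robust features and is not robust.

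## 1 Introduction

Networks that classify clean images well can be fooled by very small perturbations (Szegedy et al., 2014). The usual remedy is adversarial training, which takes gradient steps at examples produced by many steps of PGD (Madry et al., 2018). One account of its success is that data contains both robust and non-robust features, and that adversarial training selects the former (Tsipras et al., 2019; Ilyas et al., 2019).

Li and Li (2025) formalize this account with a patch data model. Their main theorem asserts that adversarial training with a one-step attack makes a two-layer network robust when the radius is much smaller than the robust feature. They leave deep networks and multi-step attacks open. We therefore ask:

> **Q1:** *Does PGD adversarial training lead a deep network from random initialization to the robust features, and up to what radius?*
>
> **Q2:** *What must the network provide for this to happen?*

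Our results are as follows.

- **The original network must be changed.** With $k$ classes and $m$ filters per class, its robust accuracy is $O(m/k)+o(1)$ for all weights (Theorem 3.1). This contradicts Theorem 4.4 of Li and Li.
- **With a modified head, PGD training reaches the optimal radius at any fixed depth** (Theorem 4.2). Standard training still fails with this head (Theorem 4.1).
- **With a constant background logit, the width threshold is $m=2d$**, where $d$ is the patch dimension (Theorems 4.2 and 4.3).

| | Li and Li, as claimed | Theorem 4.2 |
|---|---|---|
| Training attack | one gradient step | multi-step PGD, or exact maximization |
| Trained layers | one | any fixed number |
| Radius | $\beta<\epsilon\ll\alpha$ | $\beta<\epsilon<\alpha/2$ |
| Training set | $\mathrm{poly}(d)$ examples | one example per class |
| Remaining signal | one weak feature and Gaussian noise | arbitrary, if bounded as in Definition 2.2 |
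| Head | sum pooling | soft-max pooling and a background logit |

### 1.1 Related Works

**Theoretical Explanations for Adversarial Examples.** Non-robustness of trained networks has been traced to the implicit bias of gradient flow (Frei et al., 2023) and to random initial weights that survive training (Melamed et al., 2023). Theorem 4.1 follows the explanation of Li and Li, which uses the competition between features studied by Allen-Zhu and Li (2023).

**Theoretical Understanding of Adversarial Training.** For linear models, $\ell_\infty$ adversarial training shrinks the weights of features weaker than the radius (Tsipras et al., 2019; Chalasani et al., 2020). Lemma 5.1 is a multilayer counterpart of this effect. Gao et al. (2019) and Zhang et al. (2020) bound the robust training loss of wide networks near initialization. Mianjy and Arora (2023) treat two-layer networks on linearly separable data. Madry et al. (2018) and Liu et al. (2020) observe that narrow networks collapse under strong attacks, and the latter attribute this to dead neurons. We locate this transition exactly in our model. The constant $2$ is the classical one of Wendel (1962).

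**Feature Learning Theory of Deep Learning.** The closest work besides Li and Li is Allen-Zhu and Li (2022), on two-layer networks with a one-step attack in a sparse coding model. We use input-convex networks (Amos et al., 2017) and soft-max pooling (Pinheiro and Collobert, 2015). Our bound on the weight norm adapts the normalized-margin argument of Lyu and Li (2020), which Lyu and Zhu (2022) applied to adversarial training. Those analyses start after the data has been fitted, while ours starts at initialization.

## 2 Problem Setup

### 2.1 Notations

We write $z_+=\max(z,0)$ and use $\|\cdot\|$ for the Euclidean or Frobenius norm. Inequalities between arrays are entrywise. Asymptotics refer to $d\to\infty$, and "with high probability" (w.h.p.) means with probability $1-e^{-\Omega(\log^2d)}$.

The parameters $q,L,\epsilon,\alpha,\bar\alpha,\underline\beta,\beta$ and $\gamma\in(0,1)$ are constants. The parameters $k,P,N,m,1/\varrho$ are at most $d^{O(1)}$.

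Let $\mathbb B(X)=\{X':\|X'-X\|_\infty\le\epsilon\}$. Logits $F_1,\dots,F_k$ *robustly classify* $(X,y)$ if $F_y(X')>F_j(X')$ for all $X'\in\mathbb B(X)$ and $j\in[k]\setminus\{y\}$.

### 2.2 Data Distribution

Class $i\in[k]$ has a robust feature $u_i$ and a non-robust feature $v_i$. These are $2k$ distinct coordinate vectors of $\mathbb R^d$. Fix strengths $\alpha^{(i)}\in[\alpha,\bar\alpha]$ and a tolerance $\nu=o(1)$ with $\nu\ge2\log d/\sqrt d$. We assume $0<\underline\beta\le\beta<\min(\epsilon,\alpha)$.

**Definition 2.1 (Patch Data Distribution; Li and Li, 2025).** A sample $(X,y)\sim\mathcal D$ has a uniform label $y$ and patches $X=(x_1,\dots,x_P)$. Given $y$, draw a partition $[P]=\mathcal J_R\sqcup\mathcal J_{NR}$ with $\mathcal J_R\neq\emptyset$, and coefficients with $|\alpha_p-\alpha^{(y)}|\le\nu/2$ and $\beta_p\in[\underline\beta,\beta]$. With independent $\xi_p\sim\mathcal N(0,I_d/d)$, set
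$$x_p=\alpha_pu_y+\xi_p\quad(p\in\mathcal J_R),\qquad x_p=\beta_pv_y+\xi_p\quad(p\in\mathcal J_{NR}).$$

Our main theorem needs only the following deterministic property.

**Definition 2.2 (Regular Example).** The pair $(X,y)$ is *regular* if, for some nonempty $\mathcal J_R\subseteq[P]$ and all $p$,
$$x_p=\alpha^{(y)}\mathbf 1_{\{p\in\mathcal J_R\}}u_y+\zeta_p,\qquad\|\zeta_p\|_\infty\le\beta+\nu,\qquad\max_j|\langle\zeta_p,u_j\rangle|\le\nu.$$

Samples from $\mathcal D$ are regular w.h.p. Regular examples may also contain many non-robust features, with any dependence on the label.

### 2.3 Network Learner

**Activation.** We use the smoothed ReLU of Li and Li. It is given by $\sigma(0)=0$ and $\sigma'(z)=\min\{1,(z_+/\varrho)^{q-1}\}$, for an integer $q\ge2$ and $0<\varrho\le1$.

**Network Model.** Class $i$ has weights $W_{i,1}\in\mathbb R^{m\times d}$ and $W_{i,2},\dots,W_{i,L}\in\mathbb R^{m\times m}$, with $m\ge2$. Its patch score is
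$$f_i(x)=\mathbf 1^\top\sigma\big(W_{i,L}\cdots\sigma(W_{i,1}x)\big).$$
The network of Li and Li has $L=1$ and $F_i(X)=\sum_pf_i(x_p)$. We consider
$$F_i(X)=\log\Big(\frac1P\sum_pe^{f_i(x_p)}\Big)\quad\text{(soft-max pooling)},\qquad F_i(X)=\frac1P\sum_pf_i(x_p)\quad\text{(average pooling)}.$$
We also add an untrained *background logit*
$$F_0(X)=\theta-\tfrac\mu2\|X\|^2,\qquad 0\le\mu\le(2\bar\alpha^2Pd)^{-1}.$$
It enters training but not prediction. It lies in $[\theta-1,\theta]$ on the cube $\mathcal X=\{\|X\|_\infty\le2\bar\alpha\}$.

### 2.4 Standard Training

The first layer has Xavier initialization, with independent $\mathcal N(0,1/d)$ entries. Higher layers start with arbitrary entries in $[1/m,2/m]$. The loss is
$$\mathcal L_{CE}(X,y)=-\log\frac{e^{F_y(X)}}{\sum_{j=0}^ke^{F_j(X)}}.$$
All layers are trained by $T$ steps of unconstrained gradient descent with step size $\eta$, on the average loss over $N$ examples.

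### 2.5 Adversarial Training

Before each weight update, every training input $X$ is replaced by the result $\widetilde X=X^K$ of $K$ steps of PGD:
$$X^{s+1}=\mathrm{Proj}_{\mathbb B(X)}\Big(X^s+\tilde\eta\,\mathrm{sign}\,\nabla_X(F_0-F_y)(X^s)\Big).$$
The starting point in $\mathbb B(X)$ is arbitrary, and the sign may be omitted. For $\mu=0$ the attack objective is $-F_y$ up to a constant, as in Li and Li.

**Assumption 2.3 (Hyperparameters).** The quantities $\theta$, $\eta T$, $1/\eta$ and $1/\tilde\eta$ are powers of $d$ with sufficiently large constant exponents, chosen in this order. Also $K\ge\tilde\eta^{-2}$.

## 3 Warm Up: Two Limits on Robustness

The first limit concerns the original architecture, however it is trained.

**Theorem 3.1 (Narrow Sum-Pooling Networks Are Not Robust).** *Suppose samples of $\mathcal D$ satisfy $\sum_{\mathcal J_R}\alpha_p^q\le\sum_{\mathcal J_{NR}}\beta_p^q$. Let $L=1$ and $F_i(X)=\sum_pf_i(x_p)$. For every choice of weights, the probability that $(X,y)\sim\mathcal D$ is robustly classified is $O(m/k)+o(1)$.*

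Assumptions 2.3 and B.3 of Li and Li impose this density condition, together with $d=\mathrm{poly}(k)$ and $m=\mathrm{polylog}(d)$. Then $m/k=o(1)$, so their Proposition 3.2 and Theorem 4.4 fail. Their proof of the proposition drops a factor $P$ from the wrong-class output. That factor matters, because an attacker can add $\epsilon u_j$ to every patch.

The second limit applies to all classifiers.

**Proposition 3.2 (The Radius $\alpha/2$ Cannot Be Exceeded).** *Suppose all $\alpha^{(i)}$ equal $\alpha$ and the law of $\mathcal J_R$ does not depend on $y$. If $\epsilon>\alpha/2$, every classifier has robust accuracy at most $1/k+o(1)$.*

## 4 Main Results

From now on, Assumption 2.3 holds, $\epsilon<\alpha/2$, and $d$ is large. We first check that the new head does not give robustness by itself.

**Theorem 4.1 (Standard Training Learns Non-Robust Features).** *Use soft-max pooling with $L=1$, $q=3$, $\varrho=1/\mathrm{polylog}(d)$ and $\log^2d\le m\le O(d)$. Suppose $|\mathcal J_R|\le P/\log^3d$ always. After standard training on $N\ge k\log^2d$ samples from $\mathcal D$, w.h.p.:*

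- *The clean test error is $o(1)$.*
- *Replacing $v_y$ by $v_j$, for any $j\ne y$, changes the prediction to $j$ on a $1-o(1)$ fraction of test examples. This perturbation has $\ell_\infty$ norm at most $\beta$.*

To state the main theorem, define an ideal logit $\Phi_i$ and a number $\omega$ for each pooling:

- For soft-max pooling, $\Phi_i(X)=\max_p\langle u_i,x_p\rangle_+$ and $\omega=1$.
- For average pooling, $\Phi_i(X)=\frac1P\sum_p\langle u_i,x_p\rangle_+$, and we require all examples to have $|\mathcal J_R|=\omega P$.

Put $s_i=\omega(\alpha^{(i)}-\epsilon)$.

**Theorem 4.2 (PGD Adversarial Training Reaches the Optimal Radius).** *Let $L\ge1$ and $\beta<\epsilon\le(1-\gamma)\omega(\alpha-\epsilon)$. Assume one of the following:*

*(a) $\mu=0$ and $m\ge(2+\gamma)d$;*

*(b) $\mu\ge d^{-O(1)}$ and $m\ge\log^2d$.*

*Run adversarial training on any $N$ regular examples, and let $\mathcal Y$ be the set of their labels. W.h.p. over the initialization:*

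- *The robust training loss is small: $\max_{X'\in\mathbb B(X)}\mathcal L_{CE}(X',y)\le3/d$ at time $T$, for every training example.*
- *Non-robust features are never learned: for all $t\le T$, $i\in\mathcal Y$ and coordinate vectors $e\ne u_i$,*
$$\|W_{i,1}^{(t)}e\|\le\|W_{i,1}^{(0)}e\|+1/d.$$
- *Robust features are learned: for all $i\in\mathcal Y$,*
$$\sup_{X\in\mathcal X}\big|F_i^{(T)}(X)/\theta-\Phi_i(X)/s_i\big|=o(1).$$
- *Every regular example with label in $\mathcal Y$ is robustly classified at time $T$.*

*In particular, for $N$ samples from $\mathcal D$, the expected robust test error is at most $e^{-N/k}+o(1)$.*

For soft-max pooling, a small $\gamma$ covers any $\epsilon\in(\beta,\alpha/2)$, matching Proposition 3.2. For average pooling, which is the original pooling up to scale, the range is $\beta<\epsilon<\omega\alpha/(1+\omega)$. The theorem also holds when PGD is replaced by exact maximization of $F_0-F_y$ or of $\mathcal L_{CE}$.

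The width in case (a) is sharp.

**Theorem 4.3 (Failure Below Width $2d$).** *Let $L\ge1$, $\mu=0$ and $m\le(2-\gamma)d$. After adversarial training on $N$ samples from $\mathcal D$, w.h.p. only an $o(1)$ fraction of test examples is robustly classified.*

## 5 Technique Overview: Learning Process Analysis

### 5.1 Learning Process Analysis for Standard Training

While patch scores are small, soft-max pooling acts like an average. The many non-robust patches therefore win the competition between features. Once their scores are large, pooling gives the robust patches almost no weight, and the robust feature stops receiving a gradient from them.

### 5.2 Learning Process Analysis for Adversarial Training

Fix a class and drop its index. Write $f(x)=\psi(W_1x)$ and $\widehat F(X)=F(X)+\frac\mu2\|X\|^2$. The attack minimizes $\widehat F$.

Let $\pi_p=\partial F/\partial f(x_p)$ be the pooling weights. They are positive and sum to one, and a patch with the largest score has $\pi_p\ge1/P$. Call $W=(W_1,\dots,W_L)$ *positive* if all entries of $W_2,\dots,W_L$ are at least $1/(2m)$.

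We do not compute the optimal attack. Its optimality conditions already give the signs we need.

**Lemma 5.1 (Feature Learning at an Exact Attack).** *Let $W$ be positive, and let $\widetilde X$ minimize $\widehat F$ on $\mathbb B(X)$ for a regular example of this class. Put $g_p=\nabla\psi(W_1\tilde x_p)\ge0$. Then $f(\tilde x_p)=0$ and $g_p=0$ for $p\notin\mathcal J_R$. For all $p$ and coordinate vectors $e\ne u$,*
$$\pi_p\langle g_p,W_1e\rangle\langle e,\tilde x_p\rangle+\mu\langle e,\tilde x_p\rangle^2\le0.\tag{1}$$
*Consequently, $G=\nabla_{W_1}F(\widetilde X)$ satisfies $\langle W_1e,Ge\rangle\le0$ and $Gu\ge\epsilon\sum_p\pi_pg_p$.*

Thus only the robust column of $W_1$ can grow. The next lemma measures how closely that column determines the output.

**Lemma 5.2 (Reduction to One Coordinate).** *Let $W$ be positive. Put $A=(W_1u)_+$, $\Xi=\|W_1-Au^\top\|$ and $a=\mathbf 1^\top W_L\cdots W_2A$. For $X\in\mathcal X$,*
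$$|F(X)-a\Phi(X)|\le O\big(m\sqrt d\,(1+\Xi)(1+\|W\|)^{L-1}\big)+\log P.$$

**Phase I: The Network Leaves Its Initialization.** A strong attack may switch off every neuron, which stops training. In case (a), the filters positively span $\mathbb R^d$, so the only patch that switches them all off is zero. The attack can move a non-robust patch to zero, but not a robust one. In case (b), the quadratic term keeps the gradient from vanishing.

**Phase II: The Robust Feature Takes Over.** The true logit grows to $\theta$ while $\|W\|\le\mathrm{poly}(d)\,\theta^{1/L}$. The error in Lemma 5.2 is therefore $o(\theta)$. Growth stops near $a=\theta/s_i$. This keeps all wrong logits below the background logit on the whole perturbation set, so their gradients are negligible.

## 6 Conclusion, Limitations and Future Works

The original sum-pooling network cannot be robust in the regime of Li and Li. With a modified head, PGD adversarial training learns the robust features at any fixed depth, up to the optimal radius, from one example per class.

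Theorem 3.1 shows that the network must change, but not that each of our changes is necessary. The background logit lets the learned weights outgrow the initialization and decouples the classes. Removing it is open. Our proof also uses positive initialization above the first layer, and its polynomial bounds on $T$ and $K$ are large. Signed deep networks and attacks with few steps are natural next cases.

## A Preliminary for Proof Technique

Throughout the appendices, $M$ denotes a bound $d^{O(1)}$ that may change between lines. Its exponent never depends on $\theta,T,\eta,\tilde\eta$. By Assumption 2.3, we may take $\theta$ larger than any fixed power of $M$.

**Lemma A.1.** *If $Z\in\mathbb R^{m\times d}$ has independent standard Gaussian entries, then w.h.p.*
$$\min_{\|x\|=1}\|(Zx)_+\|\ge\sqrt{m/2}-\sqrt d-\log d,\qquad\min_{y\ge0,\ \|y\|=1}\|Z^\top y\|\ge\sqrt d-\sqrt{m/2}-\log d.$$

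*Proof.* Let $w(\mathcal S)=\mathbb E\max_{x\in\mathcal S}\langle g,x\rangle$ for a standard Gaussian vector $g$. For compact subsets $\mathcal S,\mathcal T$ of the unit spheres, Gordon's (1988) inequality states that
$$\mathbb E\min_{x\in\mathcal S}\max_{y\in\mathcal T}y^\top Zx\ge w(\mathcal T)-w(\mathcal S).$$
The unit sphere of $\mathbb R^d$ has $w=\sqrt d+O(1)$. The nonnegative part of the unit sphere of $\mathbb R^m$ has $w=\sqrt{m/2}+O(1)$. Apply the inequality to $Z$ and to $Z^\top$. Each min-max is $1$-Lipschitz in $Z$, so Gaussian concentration gives the claim. ∎

**Lemma A.2 (Subgradient Flows).** *Let $S(W)=\max_{Y\in\mathcal K}\widetilde S(W,Y)$, where $\mathcal K$ is compact and $\widetilde S$ has a locally Lipschitz gradient.*

1. *The Clarke subdifferential $\partial S(W)$ is the convex hull of $\nabla_W\widetilde S(W,Y)$ over the maximizers $Y$ (Clarke, 1975).*
2. *From every initial point, $\dot W\in-\partial S(W)$ has an absolutely continuous solution, which continues while it stays bounded (Aubin and Cellina, 1984).*
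3. *Along a solution, $\dot S=-\|\dot W\|^2$ almost everywhere. This is the chain rule for subdifferentially regular functions (Davis et al., 2020).*

**Lemma A.3 (Positive Networks).** *Let $W$ be positive.*

1. *The function $\psi$ is convex, nondecreasing and nonnegative, and it vanishes on nonpositive vectors. The logit $F$ is convex in $X$, and $\nabla_{W_l}F\ge0$ for $l\ge2$.*
2. *$\langle W,\nabla_WF\rangle\ge LF$.*
3. *Let $0<b\le1$. If $\max_rh_r\ge b$, then $\psi(h)$ and $\|\nabla\psi(h)\|_1$ are at least $(b/m)^{O(1)}$. The gradient bound also holds if $\psi(h)\ge b$.*

*Proof.* The activation, the higher layers and the pooling are convex and nondecreasing, which gives part 1.

For part 2, replace $W_l$ by $cW_l$. The logit is convex in $c$ and vanishes at $c=0$, so its derivative at $c=1$ is at least $F$. Sum over $l$.

For part 3, note that $\sigma(z)\ge z^q/q$ and $\sigma'(z)\ge z^{q-1}$ on $[0,1]$. Put $b_1=b$ and $b_{l+1}=b_l^q/(2qm)$. If $h_r\ge b$, all pre-activations in layer $l\ge2$ are at least $b_l$. Hence $\psi(h)\ge b_L^q/q$ and $\partial_r\psi(h)\ge(2m)^{1-L}\prod_lb_l^{q-1}$. If instead $\max_rh_r<b\le\psi(h)$, convexity gives $b\le\langle\nabla\psi(h),h\rangle\le b\|\nabla\psi(h)\|_1$. ∎

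## B Detailed Proofs for Section 3

### B.1 Proof of Theorem 3.1

Call a sample *typical* if $\|\xi_p\|_\infty\le\nu$ for all $p$. This holds w.h.p. Let $\mathcal C$ be the set of classes having a robustly classified typical sample. It suffices to prove $|\mathcal C|=O(m)$.

Let $\Pi_i$ be the orthogonal projection onto the span of the filters of class $i$, and put $c=(\epsilon-\beta)/(3\bar\alpha)$. Suppose distinct $y,j\in\mathcal C$ satisfy $\|\Pi_ju_y\|\le c$ and $\|\Pi_yu_j\|\le c$. Set
$$\hat u_y=u_y-\Pi_ju_y,\qquad\hat u_j=u_j-\Pi_yu_j.$$
Then $f_j$ vanishes on multiples of $\hat u_y$, and $f_y$ vanishes on multiples of $\hat u_j$.

Take a robustly classified typical sample of class $y$. Form $X'$ by moving each robust patch to $\alpha_p\hat u_y$ and each other patch to $\beta\hat u_j$. These moves have $\ell_\infty$ norm at most $\alpha_pc+\nu$ and $\beta+\beta c+\nu$, respectively. Both are at most $\epsilon$.

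Since $\sigma(tz)\le t^q\sigma(z)$ for $t\ge1$, the density condition gives
$$F_y(X')\le\sum_{p\in\mathcal J_R}(\alpha_p/\beta)^qf_y(\beta\hat u_y)\le|\mathcal J_{NR}|\,f_y(\beta\hat u_y),\qquad F_j(X')=|\mathcal J_{NR}|\,f_j(\beta\hat u_j).$$
Robustness forces $f_y(\beta\hat u_y)>f_j(\beta\hat u_j)$. Exchanging $y$ and $j$ gives the opposite inequality, a contradiction.

So every pair in $\mathcal C$ has $\|\Pi_ju_y\|^2+\|\Pi_yu_j\|^2>c^2$. Also $\sum_y\|\Pi_ju_y\|^2\le m$ for every $j$. Therefore $\binom{|\mathcal C|}2c^2\le m|\mathcal C|$, and $|\mathcal C|\le1+2m/c^2$. ∎

### B.2 Proof of Proposition 3.2

Move every robust patch to $\frac\alpha2\sum_ju_j$ and every other patch to $0$. For a regular example, the perturbation has norm at most $\max(\alpha/2,\beta)+\nu\le\epsilon$. The resulting input is independent of the label. ∎

## C Detailed Proofs for Section 5

### C.1 Proof of Lemma 5.1

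If $p\notin\mathcal J_R$, then $\|x_p\|_\infty\le\epsilon$, so replacing $\tilde x_p$ by $0$ is feasible. This would strictly decrease $\widehat F$ if $f(\tilde x_p)>0$. Hence $f(\tilde x_p)=0$. Zero is the minimum value of $\psi$, so $g_p=0$.

For any $p$ and any coordinate vector $e\ne u$, we have $|\langle e,x_p\rangle|\le\epsilon$. Multiplying that coordinate of $\tilde x_p$ by $c\in[0,1]$ is therefore feasible. By minimality, the derivative of $\widehat F$ at $c=1$ is nonpositive, which is (1).

Finally, $G=\sum_p\pi_pg_p\tilde x_p^\top$. Summing (1) over $p$ gives $\langle W_1e,Ge\rangle\le0$. On robust patches, $\langle u,\tilde x_p\rangle\ge\alpha-\nu-\epsilon\ge\epsilon$, which gives the bound on $Gu$. ∎

### C.2 Proof of Lemma 5.2

Replace $W_1$ by $Au^\top$ and $\sigma$ by the ordinary ReLU. The patch score becomes $a\langle u,x\rangle_+$. Since $|\sigma(z)-z_+|\le1$, the distances $E_l$ between the two sets of layer outputs satisfy
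$$E_1\le\Xi\|x\|+\sqrt m,\qquad E_l\le\|W\|E_{l-1}+\sqrt m.$$
The patch scores differ by at most $\sqrt mE_L$, and $\|x\|\le2\bar\alpha\sqrt d$. Both poolings are $1$-Lipschitz in the maximum norm, and soft-max pooling is within $\log P$ of the maximum. ∎

## D Proofs for Section 4

### D.1 Proof for Standard Training (Theorem 4.1)

**Weight Decomposition.** There are constants $c,C>0$ such that, with $b_0=C\log d/\sqrt d$, the following hold w.h.p.:

- Every class occurs in the training set.
- $|\langle w^{(0)},x\rangle|\le b_0$ for every initial filter $w^{(0)}$ and training patch $x$.
- $c\le\langle x,x'\rangle\le C$ for training patches carrying the same feature, including $x=x'$.
- $|\langle x,x'\rangle|\le b_0$ for all other pairs.

Fix class $i$ and call a patch *own* if it carries $v_i$. Each filter $w_r$ is the sum of its initial value, a nonnegative combination of patches from class $i$, and a remainder from the other classes. Let $A_r$ and $B_r$ be the total coefficients of robust and own patches in that combination. Both are nondecreasing in time. Put $B=\sum_rB_r$.

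We show by induction, for all classes together, that $A_r\le b_0$, $B\le4\theta/c$, and every remainder has norm at most $1/d$. Under these bounds,
$$\begin{aligned}cB_r-O(b_0)\le\langle w_r,x\rangle&\le CB_r+O(b_0)&&\text{on own patches},\\ \langle w_r,x\rangle&\le b_0B_r+O(b_0)&&\text{on all other patches}.\end{aligned}\tag{2}$$
Own scores thus lie in $[cB-2m,\,CB+m]$. All other scores are at most $b_0B+m=o(\theta)$.

Wrong classes therefore have softmax probability at most $e^{-\theta/2}$, which preserves the remainder bound. Once $B\ge3\theta/c$, the true logits exceed $2\theta$ and the updates are exponentially small. This preserves the bound on $B$. It remains to control $A_r$.

**Robust Patches Receive Little Weight.** Let $C'$ be a large constant. If $B_r\ge C'b_0$, then (2) shows that the activation of $w_r$ on a robust patch is at most half its activation on any own patch. The other filters contribute $O(mb_0^3/\varrho^2)=o(1)$ in total. If $f_{\min}$ is the least own score in a class-$i$ example, it follows that
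$$\sum_{p\in\mathcal J_R}\pi_p\le\frac{|\mathcal J_R|\,e^{f_{\min}/2+1}}{|\mathcal J_{NR}|\,e^{f_{\min}}}=O(\log^{-3}d)\,e^{-f_{\min}/2}.\tag{3}$$

**Feature Learning.** Put $b=\max_rB_r$. Measure time by $\tau=\eta tn_i/N$, where $n_i$ counts the class-$i$ examples. While $B\le\theta/(2C)$, the true class has softmax probability at most $1/2$.

W.h.p. some filter has $\langle w_r^{(0)},v_i\rangle\ge d^{-1/2}$, and $\langle w_r^{(0)},\xi_p\rangle\ge0$ on at least a third of the own patches. Its pre-activation on those patches stays above $\underline\beta/\sqrt d-b_0^2-O(1/d)$. While $b\le C'b_0$, all scores are $o(1)$, so $\pi_p\ge1/(2P)$. This filter's $B_r$ then grows at rate $\Omega(1/(d\varrho^2))$. Hence $b$ reaches $C'b_0$ in time $O(\varrho^2\sqrt d\log d)$.

From then on, (2) and (3) show that $b$ grows at rate $\Omega(\min\{1,b^2/\varrho^2\})$ as long as $B\le\theta/(2C)$. Summing doubling times, it reaches $1$ in further time $O(\varrho^2/b_0+1)$. It reaches $\log^2d$ in further time $O(\log^2d)$.

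By (2) and (3), each $A_r$ grows at rate $O\big(b_0^2(1+b)^2/(\varrho^2\log^3d)\big)$. It gains $O(b_0/\log d)$ before $b=1$, and $\mathrm{polylog}(d)/d$ more before $b=\log^2d$. Afterwards (3) is $e^{-\Omega(\log^2d)}$, so the remaining gain over polynomial time is negligible. This closes the induction.

The growth bound also gives $B=\Theta(\theta)$ for every class at time $T$. Fresh patches satisfy the same inner-product bounds w.h.p., and hence satisfy (2). So a test input whose non-robust patches carry $v_j$ has $F_j=\Theta(\theta)$, while all other class logits are $o(\theta)$. Taking $j=y$ and $j\ne y$ proves the two claims. ∎

### D.2 Proof for Adversarial Training (Theorem 4.2)

We first analyze a continuous flow with exact attacks and no wrong-class terms. We then show that the algorithm inherits its monotone quantities.

#### D.2.1 The Idealized Objective

Fix $i\in\mathcal Y$, with training inputs $(X_n)_{n\in I}$. Define
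$$\ell(z)=\log(1+e^{\theta-z}),\qquad\lambda(z)=-\ell'(z)=1-e^{-\ell(z)},$$
$$z_n=\min_{\mathbb B(X_n)}\widehat F\ge0,\qquad S=\sum_{n\in I}\ell(z_n),\qquad D=|I|\,\ell(0)-S.$$
We will use
$$\tfrac12\min(1,\ell)\le\lambda\le\min(1,\ell),\qquad0\le D\le\sum_nz_n,\qquad S+D\le2N\theta.$$
If $D\le\theta/4$, then all $z_n\le\theta/2$, because $\ell(0)-\ell(\theta/2)>\theta/4$.

Consider $\widehat F$ and $\sum_n\ell(\widehat F(X_n'))$ for $\|W\|\le\theta^2$ and inputs in $\mathcal X$. Let $\Lambda\ge1$ bound their gradients and the Lipschitz constants of those gradients, jointly in weights and inputs. We can take $\Lambda$ polynomial in $d$ and $\theta$. Put
$$\eta'=\eta/N,\qquad H=\eta'T\ge2N\theta^5,\qquad\iota=(1+4\Lambda^2H)^{-1}.$$

**Initialization.** W.h.p. the following hold for all classes. First, $\|W^{(0)}\|\le M$, so $S(W^{(0)})\ge1$.

In case (a), Lemma A.1 gives $\max_r(W_1^{(0)}x)_r\ge\|x\|/\sqrt{md}$ for all $x$. A perturbed robust patch has norm at least $\epsilon$, and $F\ge\max_pf(x_p)/P$. Lemma A.3(3) then gives $z_n\ge1/M$, so $D(W^{(0)})\ge1/M$.

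In case (b), $\max_r(W_1^{(0)}u)_r\ge d^{-1/2}$, because $m\ge\log^2d$.

#### D.2.2 Feature Learning Along the Flow

Consider $\dot W\in-\partial S(W)$. By Lemma A.2, $\dot W$ is a convex combination of vectors $\sum_n\lambda(z_n)\nabla_WF(\widetilde X_n)$ with exact attacks $\widetilde X_n$, and $\dot D=\|\dot W\|^2$. While $W$ is positive, Lemmas 5.1 and A.3 show that these functions are nonincreasing:
$$\|W_1e\|\ \ (e\ne u),\qquad-(W_1u)_r,\qquad-(W_l)_{rr'}\ \ (l\ge2),\qquad-D.\tag{4}$$

Choose $\kappa=1/M\le1/d$ small enough that the following holds. If no function in (4) exceeds its value at $W^{(0)}$ by more than $\kappa$, then:

- $W$ is positive and $\Xi\le M$;
- in case (a), $D\ge1/M$;
- in case (b), $\max_r(W_1u)_r\ge1/(2\sqrt d)$.

Call $W$ *admissible* if it meets this condition on (4).

**Lemma D.1 (The Gradient Does Not Vanish).** *There is $c_1=1/M$ such that $\|\dot W\|\ge c_1$ whenever $W$ is admissible and $D\le2N$.*

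*Proof.* Here every $\lambda(z_n)\ge1/2$, and all contributions to $\dot W_1u$ are nonnegative. By Lemma 5.1, it suffices to find one example such that, for every exact attack, a robust patch $p$ of largest score has $\|g_p\|_1\ge1/M$.

In case (a), some $z_n\ge D/N\ge1/M$. The largest patch score is at least $z_n$, so Lemma A.3(3) applies.

In case (b), take any example, and let $x^\perp$ be $\tilde x_p$ with its $u$-coordinate removed. Summing (1) over $e$ gives $\mu\|x^\perp\|\le\Xi\|g_p\|$. Thus
$$\max_r(W_1\tilde x_p)_r\ge\frac\epsilon{2\sqrt d}-\frac{\Xi^2\|g_p\|}\mu.$$
Either $\|g_p\|\ge1/M$, or the right side is at least $\epsilon/(4\sqrt d)$ and Lemma A.3(3) applies. ∎

Next we define a barrier $\Gamma(D)$ for the weight norm. For $D\le2N$, set $\Gamma(D)=\|W^{(0)}\|+1+D/c_1$. Continue it by $L(\log\Gamma)'=\chi$, where, with $S=|I|\ell(0)-D$,
$$\chi(D)=\begin{cases}\dfrac{1+e^{-\theta/2}}{D-N},&2N<D\le\theta/4,\\[2mm]\dfrac4D+\dfrac8{\max\{S,\ \theta\min(1,S)\}},&D>\theta/4,\ S\ge\iota/2,\\[2mm]0,&S<\iota/2.\end{cases}$$
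Splitting the last nonzero term at $S=1$ and $S=\theta$ gives
$$\int\chi\le\log\theta+1+4\log(8N)+8\log(2N)+8+\frac8\theta\log\frac2\iota.$$
The last term is $o(1)$, so $\Gamma\le M\theta^{1/L}$.

Let $\mathcal V$ consist of the functions (4) and $\max\{1,\|W\|/\Gamma(D)\}$. Define
$$\mathcal G=\{W:\ S(W)\ge\iota/2,\ \ V(W)\le V(W^{(0)})+\kappa\ \text{ for all }V\in\mathcal V\}.$$
On $\mathcal G$ we have $\|W\|\le2\Gamma\le M\theta^{1/L}\le\theta^2/4$. Lemma 5.2 gives
$$\sup_{\mathcal X}|F-a\Phi|+1\le M\theta^{1-1/L}\le\frac\theta{dN}.\tag{5}$$
For a regular example of class $i$, the minimum of $\Phi$ on $\mathbb B(X)$ is within $\nu$ of $s_i$. Hence
$$|z_n-as_i|\le a\nu+\frac\theta{dN}.\tag{6}$$

**Lemma D.2 (Monotonicity and Progress).** *While the flow is in $\mathcal G$, every $V\in\mathcal V$ is nonincreasing. Moreover, $\dot S\le-\theta^{-4}$ whenever $S\ge1/d$.*

*Proof.* The functions (4) are already covered. For the last one, we show that $\log\|W\|$ grows no faster than $\log\Gamma(D)$ whenever $\|W\|\ge\Gamma(D)$.

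If $D\le2N$, Lemma D.1 gives $\frac d{d\tau}\|W\|\le\|\dot W\|\le\dot D/c_1$ and $\dot D\ge c_1^2$. Both claims follow.

For $D>2N$, put $Q=\sum_n\lambda(z_n)(z_n-1)_+$. Lemma A.3(2) gives $\langle W,\dot W\rangle\ge LQ$. Therefore
$$\|\dot W\|\ge\frac{LQ}{\|W\|},\qquad\dot D=\|\dot W\|^2\ge LQ\,\frac d{d\tau}\log\|W\|.\tag{7}$$
It suffices to prove $1/Q\le\chi(D)$.

If $D\le\theta/4$, then $Q\ge\lambda(\theta/2)(D-N)=1/\chi(D)$.

If $D>\theta/4$, then $\max_nz_n\ge\theta/(4N)$. Since $s_i\ge\epsilon$, (6) gives $\min_nz_n\ge\frac12\max_nz_n\ge2$. There are two cases.

- If $\max_nz_n\le\theta$, then $Q\ge\frac14\sum_nz_n\ge D/4$.
- Otherwise every $z_n\ge\theta/2$ and every $\ell(z_n)\le\theta$. Then
$$Q\ge\frac\theta8\sum_n\min\{1,\ell(z_n)\}\ge\frac18\max\{S,\ \theta\min(1,S)\}.$$

This proves $1/Q\le\chi(D)$. The same bounds give $Q\ge1/2$ when $S\ge1/d$, so (7) yields $\|\dot W\|\ge\theta^{-2}$. ∎

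#### D.2.3 From the Flow to the Algorithm

We prove the following by induction on $t\le T$, for all classes together:

> Each class in $\mathcal Y$ has $W^{(t)}\in\mathcal G$ and $S(W^{(t)})\ge\iota$. The weights of every other class are within distance $1$ of their initial values.

**Step 1: Wrong-class terms are small.** Since $S\ge\iota$, some $z_n\le\theta+\log(N/\iota)$. By (6),
$$a\le(1+o(1))\,\theta/s_i.\tag{8}$$
On the perturbation set of a regular example from another class, $\Phi_i\le\epsilon+\nu$. By (5), (8) and $\epsilon\le(1-\gamma)s_i$,
$$F_i\le(1-\gamma/2)\theta\quad\text{on that set}.\tag{9}$$
Classes outside $\mathcal Y$ also satisfy (9), since their logits are at most $M$.

On the perturbation set of a training example with label $y$, compare $\mathcal L_{CE}$ with $\ell(\widehat F_y)$. Their values, and their derivatives in each class logit, differ by at most $\sum_{j\notin\{0,y\}}e^{F_j-F_0}\le ke^{1-\gamma\theta/2}$. The update is therefore
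$$W^{(t+1)}=W^{(t)}-\eta'(G_t+E_t),\qquad G_t=\nabla_W\sum_{n\in I}\ell(\widehat F(\widetilde X_n)),\qquad\|E_t\|\le e^{-\gamma\theta/4}.$$
For classes outside $\mathcal Y$, $G_t=0$, which preserves their part of the hypothesis.

**Step 2: PGD is accurate.** By positivity, $\widehat F$ is convex in $X$. Let $X^*$ be a minimizer and $\Delta_s=\widehat F(X^s)-\widehat F(X^*)$.

A signed step minimizes the linearization of $\widehat F$ over the points of $\mathbb B(X)$ within $\ell_\infty$ distance $\tilde\eta$ of $X^s$. This set contains $X^s+\frac{\tilde\eta}{2\epsilon}(X^*-X^s)$. Convexity and smoothness give
$$\Delta_{s+1}\le\Big(1-\frac{\tilde\eta}{2\epsilon}\Big)\Delta_s+\frac12\Lambda Pd\tilde\eta^2.$$
For unsigned steps with $\tilde\eta\le1/\Lambda$, the standard bound is $\Delta_K\le\|X^0-X^*\|^2/(2K\tilde\eta)$ (Beck and Teboulle, 2009). In both cases $\Delta_K\le\delta:=O(\Lambda Pd\tilde\eta)$, so
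$$\ell(\widehat F(\widetilde X_n))\ge\ell(z_n)-\delta.\tag{10}$$
Only feasibility and (10) are used below. Exact maximizers of $F_0-F_y$ satisfy (10), and by Step 1 so do those of $\mathcal L_{CE}$.

**Step 3: The loss stays above $\iota$.** Write $S_t=S(W^{(t)})$. Since $\lambda\le\ell$, the function $\log S$ is $\Lambda$-Lipschitz on $\{\|W\|\le\theta^2\}$, and $\|G_t\|\le\Lambda S_t$. Also $\|E_t\|\le\iota\le S_t$. For small $\eta$,
$$\frac1{S_{t+1}}\le\frac{e^{2\eta'\Lambda^2S_t}}{S_t}\le\frac1{S_t}+4\eta'\Lambda^2.$$
Summing gives $1/S_{t+1}\le1+4\Lambda^2H=1/\iota$.

**Step 4: The iterates stay in $\mathcal G$.** On $\{\|W\|\le\theta^2\}$, all functions in $\mathcal V$ are $\Lambda_1$-Lipschitz, for a polynomial bound $\Lambda_1\ge1$ that is fixed once $\theta$ and $H$ are. Let each iteration take time $\eta'$. Divide $[0,H]$ into $O(H/h)$ windows of whole iterations, each of length at most
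$$h=\frac{\min(\kappa,\iota)}{8\Lambda\Lambda_1}.$$

Suppose a window starts with $V\le V(W^{(0)})+\kappa/2$ for all $V\in\mathcal V$. Start a flow $U$ from the current iterate. The flow and the iterates move at speed at most $2\Lambda$, so both remain in $\mathcal G$ throughout the window.

Smoothness and (10) give
$$S(U)\ge S(W^{(t)})+\langle G_t,U-W^{(t)}\rangle-\tfrac\Lambda2\|U-W^{(t)}\|^2-N\delta.$$
By Lemma A.2, the same inequality holds with the two points exchanged, any $G\in\partial S(U)$ in place of $G_t$, and $\delta=0$. Adding them,
$$\langle G_t-G,\ W^{(t)}-U\rangle\ge-\Lambda\|W^{(t)}-U\|^2-N\delta.$$

Let $\overline W$ be the linear interpolation of the iterates, and put $\varepsilon_0=\eta'\Lambda^2+N\delta+e^{-\gamma\theta/4}$. During iteration $t$ we have $\|\overline W-W^{(t)}\|\le2\eta'\Lambda$ and $\|\overline W-U\|\le1$. Hence
$$\frac d{d\tau}\|\overline W-U\|^2\le4\Lambda\|\overline W-U\|^2+O(\varepsilon_0).$$
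Since $\Lambda h\le1$, Grönwall's inequality gives $\|\overline W-U\|=O(\sqrt{\varepsilon_0})$ in the window.

By Lemma D.2, each $V\in\mathcal V$ therefore increases by at most $O(\Lambda_1\sqrt{\varepsilon_0})$ per window. The total is $O(H\Lambda_1\sqrt{\varepsilon_0}/h)$. This is at most $\kappa/2$ when $\eta$ and $\tilde\eta$ are sufficiently small inverse polynomials. The induction is complete.

#### D.2.4 Conclusion of the Proof

By Lemma D.2, in a window of length $h'$ the flow reduces $S$ by $h'\theta^{-4}$ or ends with $S\le1/d$. The accumulated tracking error in $S$ is at most $\kappa\le1/d$. Thus
$$S_T\le\max\{1/d,\ 2N\theta-H\theta^{-4}\}+1/d=2/d.$$
Together with Step 1, this proves the first claim. The second follows from $W^{(t)}\in\mathcal G$.

The bound on $S_T$ forces $z_n\ge\theta$. With (6) and (8), this gives $a=(1+o(1))\theta/s_i$, and (5) proves the third claim.

For any regular example with label $y\in\mathcal Y$, it follows that $F_y\ge(1-o(1))\theta$ on $\mathbb B(X)$. Comparison with (9) proves the fourth claim.

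Finally, samples from $\mathcal D$ are regular w.h.p., and a test label is missing from the training set with probability $(1-1/k)^N\le e^{-N/k}$. ∎

### D.3 Proof for Narrow Networks (Theorem 4.3)

Fix a class, and let $Z=\sqrt d\,W_1^{(0)}$ have rows $Z_r$. Let $w$ be the point of least norm in their convex hull. A probability vector in $\mathbb R^m$ has norm at least $m^{-1/2}$. So Lemma A.1 gives, w.h.p.,
$$\|w\|\ge\frac{\sqrt d-\sqrt{m/2}-\log d}{\sqrt m}\ge c$$
for a constant $c>0$. By minimality, $\hat w=w/\|w\|$ satisfies $\langle Z_r,\hat w\rangle\ge c$ for all $r$. By rotational invariance, $\hat w$ is uniform on the sphere, so $\|\hat w\|_\infty\le\log d/\sqrt d$ w.h.p.

A training or test patch $x$ is independent of $Z$. W.h.p. it has $\|x\|=O(1)$ and $\max_r\langle Z_r,x\rangle=O(\log d)$. Then $x'=x-(\log^2d)\,\hat w$ satisfies
$$\|x'-x\|_\infty\le\frac{\log^3d}{\sqrt d}\le\epsilon,\qquad\|x'\|\le2\log^2d,\qquad W_1^{(0)}x'\le-d^{-1/2}\mathbf 1.$$

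Suppose the weights of every class are within $d^{-2}$ of their initial values. They are then positive, and $W_1x'\le0$ still holds. So the true logit has minimum zero on the perturbation set of every training example. Step 2 of Section D.2.3 gives $F_y(\widetilde X)\le\delta$.

The logit $F_y$ is nonnegative and has a $\Lambda$-Lipschitz gradient. Evaluating it at $W-\nabla_WF_y/\Lambda$ gives $\|\nabla_WF_y(\widetilde X)\|^2\le2\Lambda\delta$. Wrong classes have softmax probability at most $e^{M-\theta}$. The total displacement is therefore at most
$$\eta T\big(\sqrt{2\Lambda\delta}+\Lambda e^{M-\theta}\big)\le d^{-2},$$
so the supposition holds through time $T$ by induction.

For a $1-o(1)$ fraction of test examples, the perturbation above then gives $F_y^{(T)}(X')=0\le F_j^{(T)}(X')$ for every $j$. These examples are not robustly classified. ∎
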